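# A Short Convergence Proof for Trust Region Methods in Low Order Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low Order Value Optimization (LOVO) is the minimization of the minimum of finitely many smooth functions. Andreani, Martínez and Martínez introduced a Newtonian trust region method for LOVO, with exact subproblem solutions and a radius that is reset at each iteration, and applied it to Protein Alignment. We give a short proof of their convergence theorems. If the functions are twice continuously differentiable around the iterates and their limit points, the method is well defined and every limit point is second-order stationary for some active function. Both facts follow from one inequality, obtained by inspecting the last trial ball that contains a given vector. If, in addition, the Hessians are Lipschitz-continuous and every active function that is stationary at a limit point has a positive definite Hessian there, the whole sequence converges quadratically to that point.

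## 1 Introduction

The three-dimensional shape of a protein carries information about its function and its evolution. Two shapes are compared by moving one of them rigidly and matching its atoms to those of the other, so as to maximize a similarity score. The score is smooth for each fixed matching, and there are finitely many matchings. Thus, after a change of sign, one has to minimize the minimum of finitely many smooth functions [2].

Andreani, Martínez and Martínez [1] proposed a trust region method for this problem. Their main result says that its limit points are second-order stationary for an active function [1, Theorem 3.2] and that, under a nondegeneracy assumption, the whole sequence converges quadratically [1, Theorem 3.3].

Their proof begins by showing that the ratio of actual to predicted reduction tends to one on shrinking balls, with separate arguments for a nonzero gradient and for negative curvature. It continues, as in Fletcher's analysis of the smooth case [9], by distinguishing whether or not the accepted radii stay away from zero. For the local result, two more lemmas show that the limit point is isolated and, through the KKT conditions of the subproblem, that the steps vanish near it. Convergence of the sequence is deduced from these lemmas, and the rate is established afterwards.

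Other analyses rest on lower bounds for the model decrease and for the radius [6]. The concise treatment of Curtis, Lubberts and Robinson [7], which concerns smooth functions and a different radius rule, carries a gradient case and an eigenvector case through each of these bounds. Cartis, Gould and Toint [5] measure criticality by the largest decrease of the Taylor model in a ball, and then bound the radius from below. Schwertner and Sobral [13] follow the radius-bound approach for a derivative-free LOVO method and obtain first-order results. Sirotenko [14] gives first-order complexity bounds and local rates for smooth problems.

Here we fix an arbitrary small vector $d$ and look at the last trial ball of the iteration that contains $d$. If the step computed in that ball is accepted, the model decrease at $d$ is bounded by a multiple of the actual decrease. If it is rejected, the step must be short, because the next ball misses $d$. In that case the model decrease at $d$ is bounded by a Taylor remainder. The resulting inequality passes to the limit and gives the first-order and second-order conditions together. We need no ratio, Cauchy point, eigenvector, multiplier or lower bound on the accepted radii. A single contraction estimate then gives both the convergence of the whole sequence and its rate.

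Several ingredients are borrowed. Drawing information from a rejected trial is the classical way to analyze Armijo's rule [3, 4]. The quantity bounded in our inequality is essentially the criticality measure of [5], which is the closest earlier idea. Resetting the radius goes back at least to [10, 11]. The local argument combines the usual estimate for Newton's method [8] with the usual capture argument [4]. What we have not seen elsewhere is the selection of the trial by means of a fixed test vector. None of the cited results is used in the proofs, which rely only on elementary calculus.

Section 2 states the problem and the smoothness hypothesis. Section 3 contains the algorithm and all the proofs. Section 4 collects some final remarks.

**Notation**

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathcal B(x,\varepsilon)$ for the closed ball of radius $\varepsilon$ around $x$.

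For symmetric matrices, $A\succcurlyeq B$ means that $A-B$ is positive semidefinite, and $A\succ0$ means that $A$ is positive definite.

## 2 Formulation

Given $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, the LOVO problem is

$$\text{Minimize } f_{min}(x)\equiv\min\{f_1(x),\dots,f_m(x)\}. \tag{1}$$

The set of active indices at $x$ is $I_{min}(x)=\{i \mid f_i(x)=f_{min}(x)\}$. In Protein Alignment, $x$ collects three rotation angles and a translation, and $-f_i(x)$ is the score of the $i$-th admissible matching.

Throughout, we assume that *the functions $f_i$ are twice continuously differentiable on an open set $U$ that contains the iterates and the limit point under consideration.*

In [1] the Hessians are assumed to be Lipschitz-continuous on a sufficiently large set, specified as an open convex set containing the iterates. Smoothness around the limit point is understood there: the statements involve derivatives at that point, and the proofs use Taylor's formula near it. We need the Lipschitz condition only in Theorem 3.3.

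## 3 Low Order Value Optimization Algorithm

We start with an elementary fact about quadratic functions.

**Lemma 3.1.** *Let $q(d)=g^Td+\frac12d^THd$, with $H$ symmetric. If $q(d)\ge-o(\|d\|^2)$ as $d\to0$, then $g=0$ and $H\succcurlyeq0$.*

*Proof.* Put $d=tu$, divide by $t$ and let $t\downarrow0$. This gives $g^Tu\ge0$ for every $u$, so $g=0$. Dividing by $t^2$ instead now gives $u^THu\ge0$. □

The following method is Algorithm 3.1 of [1], written in terms of steps.

**Algorithm 3.1.**

The data are $x_0\in\mathbb R^n$, $\Delta_{\min}>0$, $\alpha\in(0,1)$ and $0<\sigma_1<\sigma_2<1$.

**Step 0.** Set $k\leftarrow0$.

**Step 1.** Select $\nu(k)\in I_{min}(x_k)$ and put

$$g_k=\nabla f_{\nu(k)}(x_k),\qquad H_k=\nabla^2f_{\nu(k)}(x_k),\qquad q_k(s)=g_k^Ts+\tfrac12s^TH_ks.$$

Stop if

$$g_k=0\quad\text{and}\quad H_k\succcurlyeq0. \tag{2}$$

**Step 2.1.** Select a radius $\Delta\ge\Delta_{\min}$.

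**Step 2.2.** Let $s$ be a global minimizer of $q_k$ on the trial ball $\mathcal B(0,\Delta)$.

**Step 2.3.** If

$$f_{min}(x_k+s)\le f_{min}(x_k)+\alpha\,q_k(s), \tag{3}$$

*accept* $s$: set $x_{k+1}=x_k+s$ and $k\leftarrow k+1$, and return to Step 1. Otherwise, *reject* $s$: replace $\Delta$ by a number in $[\sigma_1\|s\|,\sigma_2\Delta]$ and return to Step 2.2.

A null step satisfies (3), so all the radii are positive.

Each proof below takes place near one point $z\in U$. Fix a closed ball $B\subset U$ of positive radius centered at $z$, and define

$$r(t)=\sup\left\{\left|f_i(x+s)-f_i(x)-\nabla f_i(x)^Ts-\tfrac12s^T\nabla^2f_i(x)s\right| \;:\; 1\le i\le m,\ x\in B,\ \|s\|\le t\right\}.$$

The function $r$ is nondecreasing (it may be infinite for large $t$, which does no harm). The Hessians are uniformly continuous on a slightly larger ball, so Taylor's formula gives $r(t)=o(t^2)$ as $t\downarrow0$.

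Let $x_k\in B$. Since $f_{min}\le f_{\nu(k)}$, with equality at $x_k$, we have

$$f_{min}(x_k+s)\le f_{min}(x_k)+q_k(s)+r(\|s\|).$$

Comparing with (3), we see that

$$s\text{ is rejected}\quad\Longrightarrow\quad-(1-\alpha)\,q_k(s)<r(\|s\|). \tag{4}$$

The next lemma is the key to both well-definedness and global convergence.

**Lemma 3.2.** *Suppose that $x_k\in B$ and that the algorithm does not stop at $x_k$. Put $\delta_k=f_{min}(x_k)-f_{min}(x_{k+1})$ if iteration $k$ accepts a step, and $\delta_k=0$ if it rejects every step. Then, whenever $0<\|d\|\le\Delta_{\min}$,*

$$-q_k(d)\le\max\left\{\frac{\delta_k}{\alpha},\ \frac{r(\|d\|/\sigma_1)}{1-\alpha}\right\}. \tag{5}$$

*Proof.* The first trial ball contains $d$, and each rejection multiplies the radius by at most $\sigma_2<1$. Hence there is a last trial ball that contains $d$. The step $s$ computed in that ball satisfies $-q_k(d)\le-q_k(s)$.

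If $s$ is accepted, (3) gives $-q_k(s)\le\delta_k/\alpha$.

If $s$ is rejected, the next radius is at least $\sigma_1\|s\|$, and it is smaller than $\|d\|$. So $\|s\|<\|d\|/\sigma_1$, and (4) gives $-q_k(s)\le r(\|d\|/\sigma_1)/(1-\alpha)$. □

**Theorem 3.1.** *If (2) fails at $x_k$, then a step is accepted after finitely many trials, and*

$$f_{min}(x_{k+1})\le f_{min}(x_k)+\alpha\,q_k(x_{k+1}-x_k)<f_{min}(x_k).$$

*Proof.* Take $z=x_k$. If every step were rejected, (5) would give $q_k(d)\ge-o(\|d\|^2)$, and (2) would hold by Lemma 3.1. So some step $s$ is accepted. Moreover $q_k(s)<0$, since otherwise $q_k\ge0$ on a ball around the origin and (2) would hold again. □

**Theorem 3.2.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 3.1, and let $\lim_{k\in K}x_k=x_*$ for an infinite set of indices $K$. Then:*

1. *Every $i$ such that $\nu(k)=i$ for infinitely many $k\in K$ satisfies*
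$$\nabla f_i(x_*)=0\quad\text{and}\quad\nabla^2f_i(x_*)\succcurlyeq0. \tag{6}$$
2. *Every such $i$ belongs to $I_{min}(x_*)$. In particular, (6) holds for some $i\in I_{min}(x_*)$.*

*Proof.* Take $z=x_*$. The sequence $\{f_{min}(x_k)\}$ decreases and has a subsequence that tends to $f_{min}(x_*)$. Therefore $\delta_k\to0$.

Fix $d$ with $0<\|d\|\le\Delta_{\min}$, and let $k\to\infty$ in (5) along the indices $k\in K$ with $\nu(k)=i$. We obtain

$$\nabla f_i(x_*)^Td+\tfrac12d^T\nabla^2f_i(x_*)d\ \ge\ -\frac{r(\|d\|/\sigma_1)}{1-\alpha}.$$

The right-hand side is $o(\|d\|^2)$, so Lemma 3.1 gives (6).

Along the same indices $f_i(x_k)=f_{min}(x_k)$, whence $i\in I_{min}(x_*)$ by continuity. At least one such $i$ exists, because $\nu$ takes finitely many values. □

For the local result we use the nondegeneracy condition of [1].

**Assumption A1** (at $x_*$). If $i\in I_{min}(x_*)$ and $\nabla f_i(x_*)=0$, then $\nabla^2f_i(x_*)\succ0$.

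**Theorem 3.3.** *Let $x_*$ be a limit point of an infinite sequence $\{x_k\}$ generated by Algorithm 3.1, and let Assumption A1 hold at $x_*$. Suppose that the Hessians $\nabla^2f_i$ are Lipschitz-continuous, with constant $\gamma$, on an open convex set $\Omega$ that contains the iterates. Then $x_k\to x_*$, and there is $c>0$ such that*

$$\|x_{k+1}-x_*\|\le c\,\|x_k-x_*\|^2\quad\text{for all large }k.$$

*Proof.* Take $z=x_*$ and write $e_k=\|x_k-x_*\|$. Let $J$ be the set of indices $i$ for which some subsequence with $\nu(k)=i$ tends to $x_*$. By Theorem 3.2 and Assumption A1, $\nabla f_i(x_*)=0$ and $\nabla^2f_i(x_*)\succ0$ for all $i\in J$. By the definition of $J$ and the continuity of the Hessians, there are $\mu>0$, $\varepsilon>0$ and $k_0$ such that

$$k\ge k_0\ \text{ and }\ e_k\le\varepsilon\quad\Longrightarrow\quad\nu(k)\in J\ \text{ and }\ H_k\succcurlyeq\mu I. \tag{7}$$

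Reducing $\varepsilon$, we may also assume that $\mathcal B(x_*,\varepsilon)\subset B$ and

$$\gamma\varepsilon\le\mu,\qquad2\varepsilon\le\Delta_{\min},\qquad r(t)\le\tfrac12(1-\alpha)\mu t^2\ \text{ for }0\le t\le2\varepsilon. \tag{8}$$

Consider any $k\ge k_0$ with $e_k\le\varepsilon$. There is one, since $x_*$ is a limit point. Let $s=-H_k^{-1}g_k$ be the Newton step. Since $\nabla f_{\nu(k)}(x_*)=0$,

$$H_k(x_k+s-x_*)=\int_0^1\left[H_k-\nabla^2f_{\nu(k)}\big(x_*+t(x_k-x_*)\big)\right](x_k-x_*)\,dt.$$

The segment of integration lies in $B$ and, except possibly for $x_*$, in $\Omega$. Thus the integral has norm at most $\gamma e_k^2/2$, and

$$\|x_k+s-x_*\|\le\frac{\gamma}{2\mu}\,e_k^2\le\frac{e_k}{2}. \tag{9}$$

In particular, $\|s\|\le2\varepsilon\le\Delta_{\min}$. As $s$ is the unique minimizer of $q_k$ on $\mathbb R^n$, it is the first trial step. By (7) and (8),

$$-(1-\alpha)\,q_k(s)=\tfrac12(1-\alpha)\,s^TH_ks\ge r(\|s\|),$$

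so (4) shows that $s$ is accepted.

Hence $x_{k+1}=x_k+s$, and (9) gives $e_{k+1}\le\frac{\gamma}{2\mu}e_k^2\le e_k/2\le\varepsilon$. The same argument therefore applies to $k+1$ and, by induction, to all later indices. This proves both assertions. □

## 4 Final remarks

The global argument uses the optimality of a trial step only to compare it with the test vector $d$. Suppose that Step 2.2 merely returns $s\in\mathcal B(0,\Delta)$ with $q_k(s)\le\kappa\min_{\|d\|\le\Delta}q_k(d)$, for a fixed $\kappa\in(0,1]$. This is the kind of accuracy provided by the Moré-Sorensen algorithm [12]. Then (5) holds with its left-hand side multiplied by $\kappa$, and Theorems 3.1 and 3.2 follow as before. Our proof of Theorem 3.3 does use exact solutions.

The reset $\Delta\ge\Delta_{\min}$ is used twice: it puts the test vector in the first trial ball, and it makes the Newton step the first trial near $x_*$. We make no claim about methods that inherit the radius from the previous iteration without such a safeguard.
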